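\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{\hat{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Dimension of the $G$-expectation space and the dynamic programming principle under degenerate $G$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We attach to each $G$-expectation an integer $\dim G$, the covering dimension of the path space with respect to quasi-continuous partitions of unity. Under the usual Lipschitz assumptions, we prove that $\dim G\leq k$ if and only if the dynamic programming principle holds for all control problems whose near-optimal controls are $(k-1)$-connected in an approximate sense. For $d$-dimensional $G$-Brownian motion $B$ we show that $\dim G\leq d$. We compute $\dim G$ whenever the set $\Sigma$ of covariance matrices does not contain $0$ or is conical at $0$. In particular, $\dim G=1$ in the one-dimensional degenerate case. The lower bound rests on a theorem of Knaster-Kuratowski-Mazurkiewicz type, proved by Morse theory. That theorem also shows that if any $k$ linear functions of $B_T$ are almost surely constant under some martingale law with covariance in $\Sigma$, then the same holds for any $k$ random variables in $L_G^1$.

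\textbf{Key words}. $G$-expectation, Dynamic programming principle, Covering dimension, Quasi-continuity, Morse theory

\textbf{AMS subject classifications.} 93E20, 60H10, 60G65, 54F45

\section{Introduction}

Volatility uncertainty is described by a family of probability measures with no common dominating measure (see \cite{EJ, FPW}). The $G$-expectation $\E[\cdot]$ of Peng \cite{P08, P2019} provides a stochastic calculus for such a family. It is determined by a compact convex set $\Sigma$ of nonnegative $d\times d$ matrices, the possible instantaneous covariances of the $G$-Brownian motion $B$. The random variables of this calculus are quasi-continuous \cite{DHP}, and this restricts what a controller can do. The usual proof of the dynamic programming principle (DPP) chooses a near-optimal control on each cell of a partition, and the indicator of a cell need not be quasi-continuous.

For non-degenerate $G$, Hu, Wang and Zheng \cite{HWZ} found enough quasi-continuous indicators, and Hu and Ji \cite{HJ} used them to prove the DPP. For $d=1$ and $0\in\Sigma$, Li and Li \cite{LL} showed that $I_A(B_T)$ has no quasi-continuous version unless $A$ is empty or $\R$. Li \cite{Li} obtained the partitions, the DPP and the Hamilton-Jacobi-Bellman (HJB) equation when one component of $B$ is non-degenerate, using the implied partition method of \cite{HJ}. This assumption excludes every model in which all volatilities may vanish. It also excludes sets such as $\{\gamma\geq0:\tr\gamma=1\}$ with $d\geq2$, where the noise never vanishes but can avoid any given direction.

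We consider the control problem of \cite{Li} for an arbitrary $\Sigma$, and ask what replaces the partitions and how much of the DPP remains. We use quasi-continuous partitions of unity. We write $\dim G\leq k$ if there are arbitrarily fine ones in which, outside a set of small capacity, at most $k+1$ functions are positive at a time (Definition \ref{def-dim}). The partitions of \cite{HJ, Li} are the case $k=0$. Our results are the following.

\begin{description}
\item[(A)] For a set $\Sigma'\not\ni0$ of covariances, let $\mu(\Sigma')$ be the least number of vectors that no $\gamma\in\Sigma'$ annihilates simultaneously. Let $\Gamma_0$ be the closure of $\{\gamma/\tr\gamma:0\neq\gamma\in\Sigma\}$. Then $\dim G\leq d$ always, and
\[
\dim G=\left\{
\begin{array}{ll}
\mu(\Sigma)-1 & \text{if }0\notin\Sigma,\\
\mu(\Gamma_0) & \text{if }0\in\Sigma\text{ and }\Sigma\text{ is conical at }0
\end{array}\right.
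\]
(Theorem \ref{th-dim}). Every value $0,\ldots,d$ occurs. If $0\in\Sigma$ and $\Sigma$ is not conical at $0$, we obtain only upper and lower bounds.

\item[(B)] Call a control problem $k$-regular if spheres of dimension less than $k$ in its sets of near-optimal controls can be filled in by near-optimal controls (Definition \ref{def-reg}). For every $G$ and $k$, the DPP holds for all $k$-regular problems if and only if $\dim G\leq k$ (Theorem \ref{th-dpp}).

\item[(C)] Every $\xi\in L_G^1(\Omega_T;\R^k)$ is almost surely constant under some martingale law with covariance in $\Sigma$ if and only if any $k$ vectors are annihilated by some $\gamma\in\Sigma$ (Theorem \ref{th-const}). So, when $0\notin\Sigma$, $\dim G$ is the largest number of claims that can always be made riskless together by a choice of model.
\end{description}

Every problem is $0$-regular, so (B) contains the DPP of \cite{Li}. Convex problems are $k$-regular for all $k$. For the one-dimensional degenerate $G$-Brownian motion, (A) gives $\dim G=1$. In that case it is enough that near-optimal controls can be joined by near-optimal paths, and loops of such controls are no obstacle. For $\Sigma=\{0\leq\gamma\leq I_d\}$, spheres of dimension up to $d-1$ have to be taken into account.

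The upper bound in (A) extends the implied partition method. We first replace the random vector by one of finite variation, and when $0\in\Sigma$ we use $\tr\langle B\rangle$ as an extra coordinate. The lower bound and (C) come from one observation. If any $k$ vectors are annihilated by some $\gamma\in\Sigma$, then a supersolution of the backward $G$-heat equation can increase in time only where its Hessian has at least $k+1$ negative eigenvalues. Morse theory then allows us to move $k$-parameter families through its sublevel sets to the terminal time.

Several ingredients come from elsewhere. The Morse argument follows the proof of the Lefschetz hyperplane theorem (see \cite{AF} and \cite[Section 7]{Mi}). White \cite{Wh} proved related topological restrictions for mean curvature flow. Martingales that stay on a level set appear in the stochastic representation of geometric flows \cite{BCQ, ST, LR}; these works are the closest precedent for (C), and correspond to a scalar function of $B_T$. The use of the faces of a simplex goes back to Knaster, Kuratowski and Mazurkiewicz \cite{KKM}, and selection over skeleta to Michael \cite{Mic}.

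Section 2 collects the facts on $G$-expectation that we need, and Section 3 introduces the control problem and $\dim G$. The upper bound for $\dim G$ is proved in Section 4, and the lower bound and (C) in Section 5. Section 6 proves (B), and Section 7 draws the consequence for the HJB equation.

\section{Preliminaries}

We follow the notation of \cite{P2019}. Fix $T>0$, and let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R^d)$. Let $\mathbb{S}_d$ be the space of symmetric $d\times d$ matrices. Throughout, $\Sigma\neq\{0\}$ is a nonempty compact convex set of nonnegative matrices in $\mathbb{S}_d$, and
\[
G(A)=\frac12\max_{\gamma\in\Sigma}\tr[A\gamma].
\]
We write $\E$ and $\E_t$ for the $G$-expectation and the conditional $G$-expectation. The space $Lip(\Omega_t)$ consists of the bounded Lipschitz functions of finitely many $B_s$, $s\leq t$, and $L_G^p(\Omega_t)$ is its completion under $(\E[|\cdot|^p])^{1/p}$. The space $M_G^2(t,T;\R^m)$ is the completion of the adapted step processes with values in $Lip$ under
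\[
\|u\|=\Big(\E\Big[\int_t^T|u_s|^2ds\Big]\Big)^{1/2}.
\]
The step processes built only from the increments $B_s-B_t$, $s\geq t$, form $M_G^{0,t}(t,T;\R^m)$, with completion $M_G^{2,t}(t,T;\R^m)$. All these completions are separable.

For a nonempty compact convex $\Sigma'\subset\Sigma$, let $\mathcal{P}(\Sigma')$ be the set of all probability measures under which $B$ is a martingale and $\langle B\rangle$ is absolutely continuous with density in $\Sigma'$. Put $\E^{\Sigma'}=\sup_{P\in\mathcal{P}(\Sigma')}E_P$ and $\mathcal{P}=\mathcal{P}(\Sigma)$. The capacity is $c(A)=\sup_{P\in\mathcal{P}}P(A)$, and ``q.s.'' means outside a set of capacity zero.

\begin{theorem}
\label{th-pre}(\cite{DHP, DNS, P2019}) The set $\mathcal{P}$ is weakly compact. For $\xi\in L_G^1(\Omega_T)$, the map $P\mapsto E_P[\xi]$ is continuous on $\mathcal{P}$ and $\E[\xi]=\E^\Sigma[\xi]$. Under each $P\in\mathcal{P}$, the $G$-It\^o integrals agree with the classical ones. Bounded continuous functions of elements of $L_G^1(\Omega_T;\R^n)$ belong to every $L_G^p(\Omega_T)$. If $\xi_l\in L_G^1(\Omega_T)$ and $\xi_l\downarrow0$ q.s., then $\E[\xi_l]\downarrow0$.
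\end{theorem}

We also write $\E$ for $\E^\Sigma$ on Borel functions. Given $0<t_1<\cdots<t_l\leq T$, we put
\begin{equation}
\Xi_t=(B_{t\wedge t_1},\ldots,B_{t\wedge t_l})\in\R^N,\quad N=dl. \label{e-Xi}
\end{equation}
Every $\xi\in L_G^p(\Omega_T;\R^n)$ is a limit of bounded Lipschitz functions of such vectors $\Xi_T$. If $\xi$ has values in a closed convex set, the approximations can be projected onto that set. The constant $C$ may differ from one occurrence to the next.

\section{Formulation of the control problem}

Let $U\subset\R^m$ be nonempty and compact. Denote by $\mathcal{U}[t,T]$ and $\mathcal{U}^t[t,T]$ the $U$-valued elements of $M_G^2(t,T;\R^m)$ and $M_G^{2,t}(t,T;\R^m)$, with the metric given by $\|\cdot\|$. For $\xi\in L_G^2(\Omega_t;\R^n)$ and $u\in\mathcal{U}[t,T]$, the state $X=X^{t,\xi,u}$ solves
\begin{equation}
dX_s=b(s,X_s,u_s)ds+\sum_{i,j}h_{ij}(s,X_s,u_s)d\langle B^i,B^j\rangle_s+\sigma(s,X_s,u_s)dB_s,\quad X_t=\xi. \label{e-sde}
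\end{equation}
The running cost up to time $r$ and the total cost are
\begin{align*}
\mathcal{I}_r^{t,\xi,u}&=\int_t^rf(s,X_s,u_s)ds+\sum_{i,j}\int_t^rg_{ij}(s,X_s,u_s)d\langle B^i,B^j\rangle_s,\\
J(t,\xi,u)&=\E_t\big[\Phi(X_T^{t,\xi,u})+\mathcal{I}_T^{t,\xi,u}\big].
\end{align*}
The coefficients are deterministic. By a control problem we mean a choice of $n$, $m$, $U$ and coefficients satisfying the first two assumptions of \cite{Li}:

\begin{description}
\item[(H1)] Uniformly in $s$, the functions $b$, $h_{ij}$, $\sigma$ are Lipschitz in $(x,v)$, and each $\phi\in\{f,g_{ij},\Phi\}$ satisfies
$|\phi(s,x,v)-\phi(s,x',v')|\leq C[(1+|x|+|x'|)|x-x'|+|v-v'|]$;

\item[(H2)] all coefficients are continuous in $s$, and $h_{ij}$, $g_{ij}$ are symmetric in $(i,j)$.
\end{description}

No non-degeneracy is needed for the following standard facts. Equation (\ref{e-sde}) has a unique solution, which has all moments when $\xi$ is constant. For $x\in\R^n$ and $v\in\mathcal{U}^t[t,T]$, $J(t,x,v)$ is a constant. The estimates in \cite[Theorem 3.2]{Li} and H\"older's inequality give, q.s.,
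\begin{equation}
\begin{array}{l}
|J(t,\xi,u)|\leq C(1+|\xi|^2),\\[3pt]
|J(t,\xi,u)-J(t,\xi',u')|\leq C(1+|\xi|+|\xi'|)\Big(|\xi-\xi'|+\E_t\big[\int_t^T|u_s-u_s'|^2ds\big]^{1/2}\Big).
\end{array}
\label{e-est}
\end{equation}

The value function $V(t,x)$ is the essential infimum of $\{J(t,x,u):u\in\mathcal{U}[t,T]\}$, that is, the greatest lower bound in the q.s. order. Theorem \ref{th-V} shows that it exists and is deterministic. For $t<r<T$, we say that the DPP holds at $(t,x,r)$ if
\begin{equation}
V(t,x)=\inf_{v\in\mathcal{U}^t[t,r]}\E\big[V(r,X_r^{t,x,v})+\mathcal{I}_r^{t,x,v}\big]. \label{e-dpp}
\end{equation}

\begin{definition}
\label{def-dim}Let $k\geq0$ be an integer. A random vector $\xi\in L_G^2(\Omega_T;\R^n)$ has partitions of order $k$ if, for each $\varepsilon>0$, there are nonnegative $\rho_1,\ldots,\rho_M\in L_G^2(\Omega_T)$ with sum $1$, points $x_1,\ldots,x_M\in\R^n$ and a Borel set $O$ with $c(O)<\varepsilon$ such that, outside $O$,
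\begin{description}
\item[(i)] at most $k+1$ of the $\rho_i$ are positive;
\item[(ii)] $|\xi-x_i|\leq\varepsilon$ whenever $\rho_i>0$.
\end{description}
We denote by $\dim G$ the least $k$ for which this holds for all $n$ and all $\xi$.
\end{definition}

By Brownian scaling, $\dim G$ does not depend on $T$. Having partitions of order $k$ is preserved by Lipschitz maps and by convergence in capacity. Hence it is enough to check it for the vectors $\Xi_T$.

We say that a set $\Sigma'$ of nonnegative matrices \emph{annihilates $l$ directions} if, for any $\beta_1,\ldots,\beta_l\in\R^d$, some $\gamma\in\Sigma'$ satisfies $\gamma\beta_1=\cdots=\gamma\beta_l=0$. For $l=0$ this means $\Sigma'\neq\emptyset$. If $\Sigma'$ is nonempty and compact and $0\notin\Sigma'$, let $\mu(\Sigma')\in\{1,\ldots,d\}$ be the least $l$ for which this fails. Equivalently, $\mu(\Sigma')$ is the least number of vectors $\beta_j$ such that
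\begin{equation}
\min_{\gamma\in\Sigma'}\sum_j\beta_j^T\gamma\beta_j>0. \label{e-mu}
\end{equation}
If $0\in\Sigma$, we use the normalized slices
\[
\Gamma_a=\{\gamma/a:\gamma\in\Sigma,\ \tr\gamma=a\},\quad0<a\leq\max_{\gamma\in\Sigma}\tr\gamma.
\]
They increase as $a$ decreases, and $\Gamma_0$ is the closure of their union. We call $\Sigma$ \emph{conical at $0$} if $\Gamma_a=\Gamma_0$ for some $a>0$. This holds for every polytope containing $0$, and in particular when $d=1$.

\section{Implied partitions of higher order}

We need three lemmas for the upper bound on $\dim G$. The first is a version with a random clock of \cite[Lemma 3.4 and Theorem 3.7]{HWZ}, and it uses the same kind of supersolution.

\begin{lemma}
\label{le-atom}On a filtered probability space, let $S$ be a continuous nondecreasing adapted process. Let $Y=M+\int\alpha\,dS$, where $M$ is a vector-valued continuous local martingale with $d\langle M\rangle=a\,dS$, and $S_0=0$, $M_0=0$. Suppose that $|\alpha|\leq K$ and $0<\lambda\leq\tr\,a\leq\bar\lambda$ for constants $K,\lambda,\bar\lambda$. Then $P(S_T=s,\ Y_T=y)=0$ for each $(s,y)\neq(0,0)$.
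\end{lemma}

\begin{proof}
Almost surely, $Y$ is constant on the intervals where $S$ is constant. This settles $s\leq0$. For $s>0$ and $\delta>0$, put $p=\lambda/(4\bar\lambda)$, $\tau=s+\delta-r$ and
\[
\phi(r,x)=\tau^{-p}\exp\Big(-\frac{K^2r}{2\bar\lambda}-\frac{|x-y|^2}{4\bar\lambda\tau}\Big),\quad0\leq r\leq s.
\]
With $z=x-y$, we have
\[
\frac{\partial_r\phi}{\phi}=\frac p\tau-\frac{K^2}{2\bar\lambda}-\frac{|z|^2}{4\bar\lambda\tau^2},\quad
\frac{\tr[a\,\partial_{xx}^2\phi]}{2\phi}\leq\frac{|z|^2}{8\bar\lambda\tau^2}-\frac p\tau,\quad
\frac{\langle\alpha,\partial_x\phi\rangle}{\phi}\leq\frac{|z|^2}{8\bar\lambda\tau^2}+\frac{K^2}{2\bar\lambda}.
\]
The sum is nonpositive. So $\phi(S,Y)$, stopped when $S$ reaches $s$, is a nonnegative supermartingale. On $\{S_T=s,\ Y_T=y\}$ its final value is $\phi(s,y)$. Thus this event has probability at most $\phi(0,0)/\phi(s,y)\leq C\delta^p$, and we let $\delta\downarrow0$.
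\end{proof}

For the rest of this section, put
\[
A_t=t\ \text{ if }0\notin\Sigma,\qquad A_t=\tr\langle B\rangle_t\ \text{ if }0\in\Sigma.
\]

\begin{lemma}
\label{le-fv}The vector $\Xi_T$ is a limit in $L_G^2(\Omega_T;\R^N)$ of terminal values of processes $\zeta=\int_0^\cdot\alpha\,dA$ with $\alpha$ adapted and bounded.
\end{lemma}

\begin{proof}
For $\kappa>0$, let $\zeta$ solve the $G$-SDE with Lipschitz coefficients
\[
d\zeta_t=\kappa\frac{\Xi_t-\zeta_t}{1\vee|\Xi_t-\zeta_t|}dA_t,\quad\zeta_0=0,
\]
and put $R=\Xi-\zeta$. We have $d\,\tr\langle\Xi\rangle\leq C\,dA$. So, under each $P\in\mathcal{P}$, the finite variation part of $d|R|^4$ is at most
\[
\big(C|R|^2-4\kappa|R|^3(|R|\wedge1)\big)dA\leq\frac{C^2}{16\kappa}dA,
\]
provided $4\kappa\geq C$. Since $A_T$ is bounded, $\E[|R_T|^4]\to0$ as $\kappa\to\infty$.
\end{proof}

We write $e$ for a vector whose coordinates all equal $1$.

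\begin{lemma}
\label{le-grid}Let $l\geq k+1$, and let $H\subset\R^l$ be the closed set of points with at least $k+1$ integer coordinates. There are continuous functions $r_z:\R^l\setminus H\to[0,1]$, $z\in\Z^l$, with sum $1$, such that at most $k+1$ of them are positive at each point, and $r_z(y)>0$ implies $|y-z|_\infty\leq1$.
\end{lemma}

\begin{proof}
For $y\notin H$, let $\eta(y)\in(0,1/2]$ be the $(k+1)$-th smallest of the numbers $\dist(y_j,\Z)$. Taking integer parts coordinatewise, put
\[
r_z(y)=\eta(y)^{-1}\,\mathrm{Leb}\{s\in[0,\eta(y)):\lfloor y+se\rfloor=z\}.
\]
The set in braces is an interval whose length is continuous in $y$. As $s$ runs through $[0,\eta(y))$, at most $k$ coordinates of $\lfloor y+se\rfloor$ jump, and each jumps at most once. So this vector takes at most $k+1$ values.
\end{proof}

\begin{theorem}
\label{th-up}We have $\dim G\leq k$, where $k=\mu(\Sigma)-1$ if $0\notin\Sigma$, and $k=\mu(\Gamma_0)$ if $0\in\Sigma$.
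\end{theorem}

\begin{proof}
Choose a minimal family $(\beta_j)$ as in (\ref{e-mu}), for $\Sigma$ in the first case and for $\Gamma_0$ in the second. Put $Z=(\beta_j^TB)_j$. In both cases $\lambda\,dA\leq d\,\tr\langle Z\rangle\leq\bar\lambda\,dA$ with positive constants $\lambda,\bar\lambda$. Define an $\R^{k+1}$-valued process by
\[
\tilde Z=Z\ \text{ if }0\notin\Sigma,\qquad\tilde Z=(Z,LA)\ \text{ if }0\in\Sigma,
\]
where $L>0$ is chosen below.

It suffices to treat $\xi=\zeta_T$ with $\zeta$ as in Lemma \ref{le-fv}. Fix $\varepsilon>0$. Let $\bar\zeta$ be $\zeta$ followed by $k+1$ zero coordinates. Let $\Lambda$ be the matrix with rows $(1,j,\ldots,j^k)$, $j=1,\ldots,N+k+1$; any $k+1$ of these rows are independent. For $\delta>0$, set
\[
Y=\delta^{-1}\bar\zeta_T+\Lambda\tilde Z_T+e/2.
\]
The last $k+1$ coordinates of $Y$ determine $\tilde Z_T$. Hence there is a linear map $\Pi$, independent of $\delta$ and $L$, with $\zeta_T=\delta\Pi(Y-e/2)$. Fix $\delta$ so that $\delta|\Pi y|\leq\varepsilon$ whenever $|y|_\infty\leq1$.

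We claim that $c(Y\in H)=0$ for a suitable $L$. Let $I$ be a set of $k+1$ indices, and use a subscript $I$ for the corresponding rows. Then
\[
\Lambda_I^{-1}(Y_I-e/2)=\tilde Z_T+R_T^I,\quad R^I=\delta^{-1}\Lambda_I^{-1}\bar\zeta_I.
\]
We have $|dR^I|\leq K\,dA$, where $K>0$ is independent of $I$ and $L$. Take $L=2K$. If $0\notin\Sigma$, apply Lemma \ref{le-atom} to $\tilde Z+R^I$ with $S_t=t$. If $0\in\Sigma$, let $S$ be the last coordinate of $\tilde Z+R^I$, so that $K\,dA\leq dS\leq3K\,dA$, and apply the lemma to the other coordinates. In both cases $c(\tilde Z_T+R_T^I=p)=0$ for every $p\neq0$. The countably many points $\Lambda_I^{-1}(z-e/2)$, $z\in\Z^{k+1}$, are nonzero, and the claim follows.

Put $\chi_l(y)=1\wedge(2-l\,\dist(y,H))^+$. The function $(1-\chi_l)r_z$, extended by zero on $H$, is bounded and continuous. Also $\chi_l(Y)\downarrow0$ q.s. Thus $r_z(Y)\in L_G^2(\Omega_T)$ by Theorem \ref{th-pre}. With $x_z=\delta\Pi(z-e/2)$, we have $|\zeta_T-x_z|\leq\varepsilon$ whenever $r_z(Y)>0$. Finally, for a large integer $R$, replace the functions $r_z(Y)$ with $|z|_\infty>R$ by their sum. This sum vanishes outside $\{|Y|_\infty\geq R\}$, a set of capacity less than $\varepsilon$.
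\end{proof}

\section{A KKM theorem and the dimension formula}

Let $k\geq1$, and let $\Delta$ be the simplex of all $y=(y_0,\ldots,y_k)$ with $y_j\geq0$ and $\sum_jy_j=1$. Denote its barycenter by $\bar y$. Fix $\Xi$ as in (\ref{e-Xi}), and let $\X$ be the product of the affine hull of $\Delta$ with $\R^N$. Vectors of $\R^N$ are added to the second factor. We write $\D^j$ for the closed unit ball of $\R^j$, with $\partial\D^0=\emptyset$. All maps in this section are continuous.

We call a function $w$ on $(-\infty,\nu]\times\X$ \emph{tame} if it is smooth and nonnegative, does not depend on $s$ for $s$ near $\nu$, and satisfies $w(s,x)\to\infty$ as $|s|+|x|\to\infty$.

\begin{lemma}
\label{le-morse}Let $w$ be tame and $l\geq0$. Suppose that $\partial_{xx}^2w$ has at least $l+1$ negative eigenvalues at every point where $\partial_sw>0$. Put $W=\{w<1\}$ and $W^*=W\cap\{s=\nu\}$. Then every map $\phi:\D^l\to W$ with $\phi(\partial\D^l)\subset W^*$ is homotopic in $W$, relative to $\partial\D^l$, to a map into $W^*$.
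\end{lemma}

\begin{proof}
The critical values of the proper function $w(\nu,\cdot)$ form a closed null set, by Sard's theorem. Choose an interval $[a,b]$ that contains none of them, with $\max(w\circ\phi)<a<b<1$. Let $\chi$ be smooth on $(-\infty,b)$, with $\chi=0$ on $(-\infty,a]$, $\chi'>0$ on $(a,b)$, and $\chi\to\infty$ at $b$. On the open set $\{(\tau,x)\in\R\times\X:w(\nu-\tau^2,x)<b\}$, define
\[
\Theta(\tau,x)=\tau^2+\chi\big(w(\nu-\tau^2,x)\big).
\]
The sublevel sets of $\Theta$ are compact. At a critical point,
\[
\tau\big(1-\chi'(w)\partial_sw\big)=0,\qquad\chi'(w)\partial_xw=0.
\]
Suppose that $\Theta>0$ at this point. If $\chi'(w)=0$, then $\tau=0$ and $\chi(w)=0$, which is impossible. So $w\in(a,b)$ and $\partial_xw=0$. The choice of $[a,b]$ forces $\tau\neq0$, and hence $\partial_sw=1/\chi'(w)>0$. Moreover $\partial_{xx}^2\Theta=\chi'(w)\partial_{xx}^2w$ there. Thus the Hessian of $\Theta$ has at least $l+1$ negative eigenvalues at every critical point with $\Theta>0$.

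Write $\phi=(s,x)$ and lift it to $\tilde\phi=(\sqrt{\nu-s},x)$. Then $\Theta\circ\tilde\phi=0$ on $\partial\D^l$. Choose regular values $0<a'<b'$ of $\Theta$ such that $\Theta\circ\tilde\phi<b'$ and $w$ does not depend on $s\in[\nu-a',\nu]$. A $C^2$-small perturbation supported in $\{a'<\Theta<b'\}$ makes the critical points in this set non-degenerate. By compactness, their indices are still at least $l+1$. By the fundamental theorem of Morse theory (\cite[Sections 3 and 6]{Mi}), $\{\Theta\leq b'\}$ is obtained from $\{\Theta\leq a'\}$, up to homotopy, by attaching cells of dimension at least $l+1$. Therefore $\tilde\phi$ is homotopic, relative to $\partial\D^l$, to a map into $\{\Theta\leq a'\}$.

The map $(\tau,x)\mapsto(\nu-\tau^2,x)$ carries this homotopy into $W$, and its end lies in $\{s\geq\nu-a'\}$. There we can increase $s$ to $\nu$ without changing $w$.
\end{proof}

Next we construct tame supersolutions by mollification, as is customary for Bellman equations \cite{Kr}. Let $\pi=\{0=s_0<\cdots<s_\nu=T\}$ contain the times in (\ref{e-Xi}). Put $\ell_i=s_{i+1}-s_i$ and $|\pi|=\max_i\ell_i$. Then $\Xi_{s_{i+1}}-\Xi_{s_i}=\varsigma_i(B_{s_{i+1}}-B_{s_i})$, with matrices $\varsigma_i$ bounded independently of $\pi$. Fix a smooth nondecreasing $\vartheta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Set
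\[
\varsigma(s)=\sqrt{\vartheta'(s-i)\ell_i}\;\varsigma_i\ \text{ for }s\in[i,i+1],\qquad\varsigma(s)=0\ \text{ for }s\leq0.
\]

\begin{lemma}
\label{le-super}Let $\Sigma'\subset\Sigma$ be nonempty, compact and convex. Let $\varphi\geq0$ be bounded and Lipschitz on $\X$, and let $\varepsilon>0$. For every sufficiently fine $\pi$ there is a tame $w$ such that $w(\nu,\cdot)\geq\varphi$,
\begin{equation}
\partial_sw+\frac12\tr\big[\gamma\,\varsigma(s)^T\partial_{xx}^2w\,\varsigma(s)\big]\leq0\quad\text{for all }\gamma\in\Sigma', \label{e-super}
\end{equation}
and $w(0,(y,0))\leq\E^{\Sigma'}[\varphi(y,\Xi_T)]+\varepsilon$ for all $y\in\Delta$.
\end{lemma}

\begin{proof}
Put $u_i(x)=\E^{\Sigma'}[\varphi(x+\Xi_T-\Xi_{s_i})]$. These functions are nonnegative, uniformly bounded and uniformly Lipschitz, and $|u_i-u_{i+1}|\leq C\sqrt{\ell_i}$. For $\gamma\in\Sigma'$, the law of Brownian motion with covariance $\gamma$ belongs to $\mathcal{P}(\Sigma')$. So the tower property gives
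\[
u_i(x)\geq E\big[u_{i+1}(x+\sqrt{\ell_i}\,\varsigma_i\gamma^{1/2}\mathcal{N})\big],
\]
where $\mathcal{N}$ is a standard normal vector.

Let $v_i$ be the mollification of $u_i$ at scale $\delta$. The $v_i$ satisfy the same inequality, and $|v_i-u_i|\leq C\delta$. Their third derivatives are bounded by a constant $C_\delta$, and $|\partial_{xx}^2v_i-\partial_{xx}^2v_{i+1}|\leq C_\delta\sqrt{\ell_i}$. By Taylor's formula, every convex combination $v$ of $v_i$ and $v_{i+1}$ satisfies
\[
v_{i+1}-v_i+\frac{\ell_i}2\tr\big[\gamma\,\varsigma_i^T\partial_{xx}^2v\,\varsigma_i\big]\leq C_\delta\ell_i\sqrt{|\pi|}.
\]
For $C$ large enough, the functions
\[
\tilde v_i=v_i+C\delta+\delta|x|^2+(C_\delta\sqrt{|\pi|}+C\delta)(T-s_i)
\]
satisfy this inequality with right side $0$, and $\tilde v_\nu\geq\varphi$. Define
\[
w(s,\cdot)=(1-\vartheta(s-i))\tilde v_i+\vartheta(s-i)\tilde v_{i+1},\quad s\in[i,i+1].
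\]
For $s\leq0$, put $w(s,\cdot)=\tilde v_0+\eta(s)$, where $\eta$ is smooth and nonincreasing, vanishes near $0$, and tends to $\infty$ at $-\infty$. Then $w$ is tame and satisfies (\ref{e-super}). The bound at $s=0$ holds if we take first $\delta$ and then $|\pi|$ small.
\end{proof}

We call compact convex sets $\Sigma^0,\ldots,\Sigma^k\subset\Sigma$ a \emph{system of faces} if, for every proper subset $I$ of $\{0,\ldots,k\}$, including $I=\emptyset$,
\begin{equation}
\Sigma^I:=\Sigma\cap\bigcap_{j\in I}\Sigma^j\ \text{ annihilates }k-|I|\text{ directions.} \label{e-faces}
\end{equation}

\begin{theorem}
\label{th-kkm}Let $\Sigma^0,\ldots,\Sigma^k$ be a system of faces. Let $F:\X\to\R^{k+1}$ be continuous with $\sum_jF_j=0$. Let $\varphi,\varphi_0,\ldots,\varphi_k$ be nonnegative bounded Lipschitz functions on $\X$ such that
\[
\varphi\geq1\text{ on }\{F=0\},\qquad\varphi+\varphi_j\geq1\text{ on }\{F_j\geq0\},\quad j=0,\ldots,k.
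\]
Then
\begin{equation}
\max_{y\in\Delta}\E[\varphi(y,\Xi_T)]+\sum_{j=0}^k\ \max_{y\in\Delta,\,y_j=0}\E^{\Sigma^j}[\varphi_j(y,\Xi_T)]\geq1. \label{e-kkm}
\end{equation}
\end{theorem}

\begin{proof}
Suppose that (\ref{e-kkm}) fails. Apply Lemma \ref{le-super} to $(\Sigma,\varphi)$ and to each $(\Sigma^j,\varphi_j)$, with a small $\varepsilon$ and a common $\pi$. This gives functions $w$ and $w_j$. For a proper subset $I$, put
\[
w^I=w+\sum_{j\in I}w_j,\quad W_I=\{w^I<1\},\quad\Delta_I=\{y\in\Delta:y_j=0\text{ for }j\in I\}.
\]
Then $(0,(y,0))\in W_I$ for $y\in\Delta_I$, and $W_{I'}\subset W_I$ when $I\subset I'$.

We check that Lemma \ref{le-morse} applies to $w^I$ with $l=k-|I|=\dim\Delta_I$. The function $w^I$ is tame and satisfies (\ref{e-super}) for all $\gamma\in\Sigma^I$. At a point where $\partial_sw^I>0$, the matrix $Q=\varsigma^T\partial_{xx}^2w^I\varsigma$ therefore satisfies $\tr[\gamma Q]<0$ for all $\gamma\in\Sigma^I$. Suppose that $Q$ had at most $l$ negative eigenvalues. By (\ref{e-faces}), some $\gamma\in\Sigma^I$ would annihilate the corresponding eigenvectors, and then $\tr[\gamma Q]\geq0$. So $Q$ has at least $l+1$ negative eigenvalues, and hence so has $\partial_{xx}^2w^I$.

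We now construct a map $\phi:\Delta\times[0,1]\to(-\infty,\nu]\times\X$ such that
\[
\phi(y,0)=(0,(y,0)),\qquad\phi(y,1)\in\{s=\nu\},\qquad\phi(\Delta_I\times[0,1])\subset W_I.
\]
We argue by induction on $l=\dim\Delta_I$. When we come to $\Delta_I$, the map is already defined on
\[
(\Delta_I\times\{0\})\cup(\partial\Delta_I\times[0,1])
\]
and has values in $W_I$ there. This set is an $l$-ball, and its boundary $\partial\Delta_I\times\{1\}$ is mapped into $\{s=\nu\}$. Together with $\Delta_I\times\{1\}$, it bounds the $(l+1)$-ball $\Delta_I\times[0,1]$. The homotopy of Lemma \ref{le-morse} thus gives the required extension.

Write $\phi(y,1)=(\nu,x(y))$. Then $\varphi(x(y))<1$ on $\Delta$, and $(\varphi+\varphi_j)(x(y))<1$ when $y_j=0$. So $F(x(y))$ never vanishes, and $F_j(x(y))<0$ when $y_j=0$. For such $y$ we also have $y_j-\bar y_j<0$. Hence, on $\partial\Delta$, the linear homotopy between $F(x(y))$ and $y-\bar y$ avoids $0$. It follows that $y\mapsto y-\bar y$ is null-homotopic as a map from $\partial\Delta$ to $\{z\neq0:\sum_jz_j=0\}$. This contradicts Brouwer's theorem.
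\end{proof}

The first application is statement (C) of the introduction.

\begin{theorem}
\label{th-const}For $k\geq1$, the following are equivalent:
\begin{description}
\item[(i)] $\Sigma$ annihilates $k$ directions;
\item[(ii)] for each $\xi\in L_G^1(\Omega_T;\R^k)$ there are $P\in\mathcal{P}$ and $y\in\R^k$ with $P(\xi=y)=1$.
\end{description}
\end{theorem}

\begin{proof}
Assume (ii), and apply it to $\xi=(\beta_j^TB_T)_{j\leq k}$. Then $E_P[\langle B\rangle_T]/T$ belongs to $\Sigma$ and annihilates every $\beta_j$.

Assume (i). Then $\Sigma^j=\Sigma$ defines a system of faces. Put $\delta=1/(2k+2)$ and $K=\{y\in\Delta:\min_jy_j\geq\delta\}$. After composing with a continuous injection of $\R^k$ into $K$, we may assume that $\xi$ is $K$-valued. By Theorem \ref{th-pre}, $E_P[|\xi-y|]$ attains its minimum $a$ on $\mathcal{P}\times\Delta$. Suppose that $a>0$. Choose $\Xi$ and a Lipschitz map $\psi:\R^N\to K$ with $\E[|\xi-\psi(\Xi_T)|]\leq a/2$. For $(y,x)\in\X$, put
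\[
F(y,x)=y-\psi(x),\qquad\varphi=(1-|F|/2)^+,\qquad\varphi_j=1\wedge(y_j^+/\delta).
\]
The hypotheses of Theorem \ref{th-kkm} hold, because $F_j\geq0$ implies $y_j\geq\delta$. The sum over $j$ in (\ref{e-kkm}) vanishes. Since $|F|<2$ for $y\in\Delta$, the first term is at most $1-a/4$. This contradiction shows that $a=0$.
\end{proof}

For the lower bound on $\dim G$, define on $\R^{k+1}\times\R^{k+1}$
\[
\Psi(q,z)=\max\Big\{\min_jz_j,\ \max_jz_j(1-q_j)^+\Big\}.
\]

\begin{lemma}
\label{le-psi}Let $\Sigma^0,\ldots,\Sigma^k$ be a system of faces. Let $\xi\in L_G^1(\Omega_T;\R^{k+1})$ satisfy $\xi_j\geq0$ and $\E^{\Sigma^j}[\xi_j]=0$ for all $j$. Then $\E[\Psi(\xi,z)]\geq1/(k+1)$ for every $\Delta$-valued $z\in L_G^1(\Omega_T;\R^{k+1})$.
\end{lemma}

\begin{proof}
Let $\xi'$ and $z'$ be bounded Lipschitz functions of a common $\Xi_T$, with $\xi_j'\geq0$ and $z'\in\Delta$. Apply Theorem \ref{th-kkm} to the functions
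\[
F=z'-\bar y,\qquad\varphi=(k+1)\Psi(\xi',z'),\qquad\varphi_j=\xi_j',
\]
which do not depend on $y$. The hypotheses hold: $\varphi\geq1$ when $z'=\bar y$, and $\varphi\geq1-\xi_j'$ when $z_j'\geq1/(k+1)$. We obtain
\[
(k+1)\E[\Psi(\xi',z')]+\sum_j\E^{\Sigma^j}[\xi_j']\geq1.
\]
Now let $(\xi',z')\to(\xi,z)$ in $L_G^1$.
\end{proof}

\begin{lemma}
\label{le-faces}Let $k=\mu(\Sigma)-1$ if $0\notin\Sigma$, and let $k=\mu(\Gamma_a)$ for some $a>0$ if $0\in\Sigma$. Suppose that $k\geq1$. Then there are a system of faces $\Sigma^0,\ldots,\Sigma^k$ and a Lipschitz map $q:\mathbb{S}_d\to[0,\infty)^{k+1}$ such that $q_j=0$ on $\Sigma^j$ and $\max_jq_j\geq1$ on $\Sigma$.
\end{lemma}

\begin{proof}
Let $0\notin\Sigma$, and choose $\beta_0,\ldots,\beta_k$ as in (\ref{e-mu}). Put
\begin{equation}
\Sigma^j=\{\gamma\in\Sigma:\gamma\beta_j=0\},\qquad q_j(\gamma)=L|\gamma\beta_j|. \label{e-q}
\end{equation}
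Since $\Sigma$ annihilates $k$ directions, (\ref{e-faces}) holds. The $q_j$ have no common zero in $\Sigma$.

Let $0\in\Sigma$, and choose $\beta_1,\ldots,\beta_k$ as in (\ref{e-mu}) for $\Gamma_a$. Use (\ref{e-q}) for $j\geq1$, and put
\[
\Sigma^0=a\Gamma_a,\qquad q_0(\gamma)=L(a-\tr\gamma)^+.
\]
If the index $0$ is not in $I$, then $\Sigma^I$ contains the zero matrix. If it is in $I$, then $\Sigma^I$ annihilates $(k-1)-(|I|-1)$ directions, because $\Gamma_a$ annihilates $k-1$. So (\ref{e-faces}) holds. A common zero $\gamma\in\Sigma$ of the $q_j$ would have $\tr\gamma\geq a$. Then $\gamma/\tr\gamma\in\Gamma_a$ would annihilate all the $\beta_j$, which is impossible.

In both cases $\max_jq_j\geq1$ on the compact set $\Sigma$ once $L$ is large.
\end{proof}

\begin{theorem}
\label{th-dim}If $0\notin\Sigma$, then $\dim G=\mu(\Sigma)-1$. If $0\in\Sigma$, then
\[
1\leq\max_{a>0}\mu(\Gamma_a)\leq\dim G\leq\mu(\Gamma_0)\leq d.
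\]
In particular, $\dim G=\mu(\Gamma_0)$ when $\Sigma$ is conical at $0$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem \ref{th-up}. Take $k\geq1$, $\Sigma^j$ and $q$ as in Lemma \ref{le-faces}, and suppose that $\dim G\leq k-1$. Put $\xi=q(\langle B\rangle_T/T)$. Under each $P\in\mathcal{P}(\Sigma')$, the average $\langle B\rangle_T/T$ lies in $\Sigma'$. Hence $\E^{\Sigma^j}[\xi_j]=0$, and $\max_j\xi_j\geq1$ q.s.

Take $\rho_i$, $x_i$ and $O$ from Definition \ref{def-dim} for this $\xi$, with order $k-1$. Let $j(i)$ be the index of a largest coordinate of $x_i$, and put $z_j=\sum_{i:j(i)=j}\rho_i$. Outside $O$, at most $k$ of the $z_j$ are positive, and $z_j>0$ implies $\xi_j\geq1-2\varepsilon$. Thus $\Psi(\xi,z)\leq2\varepsilon$ outside $O$. Since $\Psi(\xi,z)\leq1$, we get $\E[\Psi(\xi,z)]\leq3\varepsilon$. For small $\varepsilon$ this contradicts Lemma \ref{le-psi}.
\end{proof}

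\begin{example}
We have $\dim G=0$ exactly when some $\beta^TB$ is non-degenerate. Further values are listed below, where $\bar\sigma_i>0$ and $0\leq k\leq d-1$. Each listed set that contains $0$ is conical there.
\[
\begin{array}{l|c}
\Sigma & \dim G\\ \hline
{[0,\bar\sigma_1^2]},\ d=1 & 1\\
\{\gamma\text{ diagonal}:0\leq\gamma_{ii}\leq\bar\sigma_i^2\} & 1\\
\{0\leq\gamma\leq I_d:\tr\gamma=d-k\} & k\\
\{\gamma\geq0:\tr\gamma=1\} & d-1\\
\{\gamma\geq0:\gamma_{ii}\leq\bar\sigma_i^2\}\ \text{ or }\ \{0\leq\gamma\leq I_d\} & d
\end{array}
\]
In the second row, take $\beta=e$. In the last three rows, use multiples of orthogonal projections. Comparing the second and last rows, we see that uncertainty about correlations raises the dimension from $1$ to $d$.
\end{example}

\section{Dynamic programming principle}

In \cite{HJ, Li}, partitions are used even to show that $V$ is deterministic. We freeze the past of a control instead.

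\begin{lemma}
\label{le-sec}To each $u\in\mathcal{U}[t,T]$ corresponds a map $\omega\mapsto u^\omega\in\mathcal{U}^t[t,T]$, defined q.s., such that for all $\xi\in L_G^2(\Omega_t;\R^n)$,
\begin{equation}
J(t,\xi,u)(\omega)=J(t,\xi(\omega),u^\omega)\quad\text{q.s.} \label{e-sec}
\end{equation}
Conversely, let $K\subset\R^M$ be a simplex, let $\psi:K\to\mathcal{U}^t[t,T]$ be continuous, and let $\rho\in L_G^2(\Omega_t;\R^M)$ be $K$-valued. Then some $u\in\mathcal{U}[t,T]$ has $u^\omega=\psi(\rho(\omega))$ q.s.
\end{lemma}

\begin{proof}
Write $\mathcal{M}=M_G^{2,t}(t,T;\R^m)$. Let $\mathcal{D}$ be the space of finite sums $u=\sum_i\eta_iv_i$ with $\eta_i\in Lip(\Omega_t)$ and $v_i\in M_G^{0,t}(t,T;\R^m)$. A bounded Lipschitz function of two groups of variables is a bounded, locally uniform limit of sums of products. So $\mathcal{D}$ is dense in $M_G^2(t,T;\R^m)$.

For $u\in\mathcal{D}$, put $u^\omega=\sum_i\eta_i(\omega)v_i$. By the definition of $\E_t$, for each $v\in\mathcal{M}$ we have, q.s.,
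\begin{equation}
\begin{array}{l}
\E_t\big[\int_t^T|u_s-v_s|^2ds\big](\omega)=\|u^\omega-v\|^2,\\[3pt]
\E_t\big[\int_t^T\dist(u_s,U)^2ds\big](\omega)=\|\dist(u^\omega,U)\|^2.
\end{array}
\label{e-iso}
\end{equation}
In particular, $\|u\|^2=\E[\|u^\omega\|^2]$, where $\E$ acts on $\omega$. For a general $u$, choose $u^l\in\mathcal{D}$ with $\|u^l-u\|\leq2^{-l}$. Then $\sum_l\|(u^{l+1})^\omega-(u^l)^\omega\|<\infty$ q.s., so $(u^l)^\omega$ has a limit $u^\omega\in\mathcal{M}$. Also $\E_t[\int_t^T|u_s^l-u_s|^2ds]\to0$ q.s. Hence (\ref{e-iso}) holds for $u$. Its second line shows that $u\in\mathcal{U}[t,T]$ if and only if $u^\omega\in\mathcal{U}^t[t,T]$ q.s.

By (\ref{e-est}) and (\ref{e-iso}), outside a single set of capacity zero,
\[
|J(t,\xi,u)(\omega)-J(t,y,v)|\leq C(1+|\xi(\omega)|+|y|)(|\xi(\omega)-y|+\|u^\omega-v\|)
\]
for all $(y,v)$ in a countable dense subset of $\R^n\times\mathcal{U}^t[t,T]$. Letting $(y,v)\to(\xi(\omega),u^\omega)$ gives (\ref{e-sec}).

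For the converse, approximate $\rho$ by $K$-valued vectors $\rho^l$ with coordinates in $Lip(\Omega_t)$. Approximate $\psi$ uniformly by finite sums $\psi^l=\sum_ia_i(\cdot)v_i$, with $a_i$ Lipschitz and $v_i\in M_G^{0,t}(t,T;\R^m)$. Then $\psi^l(\rho^l)\in\mathcal{D}$. Since $\psi$ is bounded and uniformly continuous, $\E[\|\psi^l(\rho^l(\omega))-\psi(\rho(\omega))\|^2]\to0$. So the sequence is Cauchy in $M_G^2(t,T;\R^m)$, and its limit is the required $u$.
\end{proof}

\begin{theorem}
\label{th-V}Let (H1) and (H2) hold. For every $G$, the value function exists and
\[
V(t,x)=\inf_{v\in\mathcal{U}^t[t,T]}J(t,x,v).
\]
Moreover, the inequality ``$\geq$'' holds in (\ref{e-dpp}).
\end{theorem}

\begin{proof}
The first assertion follows from (\ref{e-sec}) and $\mathcal{U}^t[t,T]\subset\mathcal{U}[t,T]$. Uniqueness for (\ref{e-sde}) and the tower property give
\begin{equation}
J(t,x,u)=\E_t\big[J(r,X_r^{t,x,u},u)+\mathcal{I}_r^{t,x,u}\big]. \label{e-tower}
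\end{equation}
By (\ref{e-sec}) at time $r$, $J(r,X_r^{t,x,u},u)\geq V(r,X_r^{t,x,u})$ q.s. This gives the second assertion.
\end{proof}

\begin{definition}
\label{def-reg}Let $t<r<T$ and $x\in\R^n$. A control problem is $k$-regular at $(t,x,r)$ if there are a closed set $\mathcal{R}\subset\R^n$ and a set $\mathcal{K}\subset\mathcal{U}^r[r,T]$ with the following properties:
\begin{description}
\item[(i)] $X_r^{t,x,v}\in\mathcal{R}$ q.s. for every $v\in\mathcal{U}^t[t,r]$;
\item[(ii)] for $y\in\mathcal{R}$ and $\varepsilon>0$, the set $\mathcal{K}(y,\varepsilon)=\{v\in\mathcal{K}:J(r,y,v)<V(r,y)+\varepsilon\}$ is nonempty;
\item[(iii)] for $y\in\mathcal{R}$ and $\varepsilon>0$, there is $\delta\in(0,\varepsilon]$ such that, for $1\leq j\leq k$, every continuous map $\partial\D^j\to\mathcal{K}(y,\delta)$ has a continuous extension $\D^j\to\mathcal{K}(y,\varepsilon)$.
\end{description}
\end{definition}

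Every problem is $0$-regular. For $k=1$, condition (iii) says that two $\delta$-optimal controls in $\mathcal{K}$ can be joined by a path of $\varepsilon$-optimal controls in $\mathcal{K}$.

The next lemma gives a family of $k$-regular problems that need not be convex. Fix $r\in(0,T)$ and a continuous $\theta\geq0$ with support in $[r,T]$ and integral $1$. Let $U$ be a simplex. The state is $X=(Y,Z)$, started from $0$ at time $0$. The coefficients of $Y$ depend only on time and vanish on $[r,T]$, and
\begin{equation}
dZ_s=\theta(s)u_sds,\qquad f=g_{ij}=0,\qquad\Phi(y,z)\geq0\ \text{ for }z\in U. \label{e-test}
\end{equation}
Then $Y_T=Y_r$, $Z_r=0$, and $Z_T$ is a $U$-valued vector in $L_G^2$.

\begin{lemma}
\label{le-test}Let $Y_r$ lie q.s. in a closed set $\mathcal{R}_0$. Suppose that, for each $y\in\mathcal{R}_0$, the set $\{z\in U:\Phi(y,z)=0\}$ is a nonempty $(k-1)$-connected union of faces of $U$. Then problem (\ref{e-test}) is $k$-regular at $(0,0,r)$, and the right side of (\ref{e-dpp}) at $(0,0,r)$ equals $0$.
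\end{lemma}

\begin{proof}
Take $\mathcal{R}=\mathcal{R}_0\times\{0\}$, and let $\mathcal{K}$ be the set of constant controls. For $v\in\mathcal{K}$ we have $J(r,(y,0),v)=\Phi(y,v)$, and every control has nonnegative cost. So $V(r,\cdot)=0$ on $\mathcal{R}$, and (ii) holds.

The zero set of $\Phi(y,\cdot)$ is a retract of a neighborhood in $U$. By compactness, for small $\delta$ each $v$ with $\Phi(y,v)<\delta$ lies in this neighborhood, and the segment from $v$ to its image lies in $\{\Phi(y,\cdot)<\varepsilon\}$. A sphere of dimension less than $k$ can be moved along these segments into the zero set and contracted there. This proves (iii).
\end{proof}

\begin{theorem}
\label{th-dpp}For every $G$ and every integer $k\geq0$, the following are equivalent:
\begin{description}
\item[(i)] $\dim G\leq k$;
\item[(ii)] for every control problem satisfying (H1) and (H2), the DPP (\ref{e-dpp}) holds at each $(t,x,r)$ at which the problem is $k$-regular.
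\end{description}
\end{theorem}

\begin{proof}
Assume (i). Fix $v\in\mathcal{U}^t[t,r]$, and put $\xi=X_r^{t,x,v}$. We will show that
\begin{equation}
\inf_{u\in\mathcal{U}[r,T]}\E[J(r,\xi,u)-V(r,\xi)]=0. \label{e-goal}
\end{equation}
This is enough. Indeed, apply (\ref{e-tower}) to the control that equals $v$ before $r$ and $u$ after $r$. We get
\[
V(t,x)\leq\E\big[V(r,\xi)+\mathcal{I}_r^{t,x,v}\big]+\E[J(r,\xi,u)-V(r,\xi)].
\]
So (\ref{e-goal}) gives ``$\leq$'' in (\ref{e-dpp}), and Theorem \ref{th-V} gives the reverse inequality.

Fix $\varepsilon,R>0$, and put $\mathcal{R}_R=\{y\in\mathcal{R}:|y|\leq R\}$. By (\ref{e-est}), the functions $y\mapsto J(r,y,v')-V(r,y)$, $v'\in\mathcal{U}^r[r,T]$, have a common Lipschitz constant $L>0$ on $\mathcal{R}_R$. Thus, for $y,y'\in\mathcal{R}_R$,
\begin{equation}
\mathcal{K}(y,a)\subset\mathcal{K}(y',a+L|y-y'|). \label{e-shift}
\end{equation}
By (\ref{e-shift}) and compactness, the $\delta$ in Definition \ref{def-reg} can be chosen independently of $y\in\mathcal{R}_R$. Put $\varepsilon_k=\varepsilon$. For $j=k,\ldots,1$, let $2\varepsilon_{j-1}\leq\varepsilon_j$ be such a uniform $\delta$ for $\varepsilon_j$.

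Apply Definition \ref{def-dim} to $\xi$ on $\Omega_r$, with accuracy $\eta=\min\{\varepsilon,\varepsilon_0/(4L)\}$. This gives $\rho=(\rho_1,\ldots,\rho_M)$, points $x_i$ and a set $O$. The vector $\rho$ lies in the standard simplex $K\subset\R^M$, whose vertices we label $1,\ldots,M$. Call a vertex $i$ good if some $y_i\in\mathcal{R}_R$ satisfies $|y_i-x_i|\leq\eta$, and fix such a $y_i$. Call a face good if its dimension is at most $k$, its vertices are good, and their points $y_i$ are within $4\eta$ of each other. A face of a good face is good.

We construct a continuous map $\psi$ on the good faces, by induction on the dimension, with the following property:
\begin{equation}
\psi(\tau)\subset\mathcal{K}(y_i,2\varepsilon_{\dim\tau})\quad\text{for each vertex }i\text{ of each good face containing }\tau. \label{e-ind}
\end{equation}
At a good vertex $i'$, choose $\psi(i')\in\mathcal{K}(y_{i'},\varepsilon_0)$. Now let $\tau$ be a good face of dimension $j\geq1$, and let $i'$ be one of its vertices. By induction, $\psi(\partial\tau)\subset\mathcal{K}(y_{i'},2\varepsilon_{j-1})$. So $\psi$ extends to $\tau$ with values in $\mathcal{K}(y_{i'},\varepsilon_j)$. In both cases (\ref{e-ind}) follows from (\ref{e-shift}), because $4L\eta\leq\varepsilon_0$.

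The space $\mathcal{U}^r[r,T]$ is contractible, through the homotopy $(s,v')\mapsto v'I_{[r,s)}+v_0I_{[s,T]}$ with $v_0\in U$ fixed. Hence $\psi$ extends, face by face, to a continuous map $K\to\mathcal{U}^r[r,T]$. By Lemma \ref{le-sec}, there is $u\in\mathcal{U}[r,T]$ with $u^\omega=\psi(\rho(\omega))$.

Outside $O\cup\{|\xi|>R\}$, the indices $i$ with $\rho_i>0$ q.s. span a good face and satisfy $|\xi-y_i|\leq2\eta$. There, (\ref{e-sec}), (\ref{e-shift}) and (\ref{e-ind}) give $J(r,\xi,u)-V(r,\xi)\leq3\varepsilon$. Elsewhere we use the bound $C(1+|\xi|^2)$. Therefore
\[
0\leq\E[J(r,\xi,u)-V(r,\xi)]\leq3\varepsilon+C\big(1+\E[|\xi|^4]\big)^{1/2}\big(\varepsilon+c(|\xi|>R)\big)^{1/2}.
\]
Letting $\varepsilon\downarrow0$ and $R\to\infty$ proves (\ref{e-goal}).

Now assume (ii). Each $\Xi_T$ is a limit in $L_G^2$ of vectors $Y_r=\int_0^r\sigma(s)dB_s$, where $r<T$ and $\sigma$ is deterministic, continuous and zero on $[r,T]$. So it suffices to find partitions of order $k$ for $\xi=p(Y_r)$, where $p$ is the projection onto a closed ball.

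Given $\varepsilon>0$, let $x_1,\ldots,x_M$ be an $\varepsilon/2$-net of this ball. Let $U$ be the standard simplex in $\R^M$, and let $U_k$ be the union of its faces of dimension at most $k$. Consider problem (\ref{e-test}) with
\[
\Phi(y,z)=\dist(z,U_k)+\sum_{i=1}^Mz_i\big(|p(y)-x_i|-\varepsilon/2\big)^+.
\]
It satisfies (H1) and (H2). The zero set of $\Phi(y,\cdot)$ in $U$ is the $k$-skeleton of the nonempty face spanned by $\{i:|p(y)-x_i|\leq\varepsilon/2\}$. This skeleton is $(k-1)$-connected. By Lemma \ref{le-test} and (ii), $V(0,0)=0$.

Put $a=1/(2M)$. By Markov's inequality, there is a control for which
\[
O=\{\Phi(Y_r,Z_T)\geq a\min(1,\varepsilon/2)\}
\]
has capacity less than $\varepsilon$. Define
\[
\rho_i=\frac{(Z_T^i-a)^+}{\sum_l(Z_T^l-a)^+}.
\]
The denominator is at least $1/2$, so $\rho_i\in L_G^2(\Omega_T)$. Outside $O$ we have $\dist(Z_T,U_k)<a$, so at most $k+1$ of the $\rho_i$ are positive. Also outside $O$, $\rho_i>0$ implies $(|\xi-x_i|-\varepsilon/2)^+<\varepsilon/2$. Thus $\dim G\leq k$.
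\end{proof}

The failure of the DPP can be measured exactly in the following example.

\begin{example}
Suppose that $0\notin\Sigma$ or that $\Sigma$ is conical at $0$, and let $k=\dim G\geq1$. Take $q$ from Lemma \ref{le-faces}. Consider problem (\ref{e-test}) with
\[
U=\Delta,\qquad dY_s=\theta_0(s)d\langle B\rangle_s,\qquad\Phi(y,z)=\Psi(q(y),z),
\]
where $\theta_0\geq0$ is continuous, with support in $[0,r]$ and integral $1$. Then $Y_r\in\Sigma$ q.s., and $Y_r\in\Sigma^j$ under each $P\in\mathcal{P}(\Sigma^j)$.

For $y\in\Sigma$, the zero set of $\Phi(y,\cdot)$ is $\partial\Delta$ if all $q_j(y)\geq1$, and is a nonempty proper face otherwise. By Lemma \ref{le-test}, the problem is $(k-1)$-regular at $(0,0,r)$, and the right side of (\ref{e-dpp}) is $0$. On the other hand, Lemma \ref{le-psi} shows that every control costs at least $1/(k+1)$, and the constant control $\bar y$ costs exactly this amount. Hence
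\[
V(0,0)=\frac1{k+1}.
\]
From each state that can occur at time $r$, the cost can be reduced to zero. Yet at time $0$ no admissible control does better than a constant one.
\end{example}

\section{HJB equation}

For $(t,x,p,A,v)\in[0,T]\times\R^n\times\R^n\times\mathbb{S}_n\times U$, put
\[
\mathcal{H}(t,x,p,A,v)=G\Big(\sigma^TA\sigma+2\big(\langle p,h_{ij}\rangle+g_{ij}\big)_{i,j=1}^d\Big)+\langle p,b\rangle+f,
\]
where the coefficients are evaluated at $(t,x,v)$. The HJB equation is
\begin{equation}
\partial_tV+\inf_{v\in U}\mathcal{H}(t,x,\partial_xV,\partial_{xx}^2V,v)=0,\qquad V(T,\cdot)=\Phi. \label{e-hjb}
\end{equation}
Viscosity solutions are understood as in \cite[Definition 5.1]{Li}.

\begin{theorem}
\label{th-hjb}Let (H1) and (H2) hold, and let the problem be $(\dim G)$-regular at every $(t,x,r)$. Then $V$ is a continuous viscosity solution of (\ref{e-hjb}) with at most quadratic growth.
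\end{theorem}

\begin{proof}
Theorem \ref{th-dpp} gives (\ref{e-dpp}) for $t<r<T$, and Theorem \ref{th-V} gives it for $r=T$. By Theorem \ref{th-V} and (\ref{e-est}),
\[
|V(t,x)|\leq C(1+|x|^2),\qquad|V(t,x)-V(t,x')|\leq C(1+|x|+|x'|)|x-x'|.
\]
In \cite[Proposition 4.8 and Theorem 5.3]{Li}, continuity in $t$ and the viscosity property are deduced from these facts, It\^o's formula and the moment estimates for (\ref{e-sde}). That deduction uses no non-degeneracy, so it applies here.
\end{proof}

\begin{corollary}
Let (H1) and (H2) hold. Suppose that $U$ is convex and that $b$, $h_{ij}$, $\sigma$ are affine in $(x,v)$. Suppose also that $\Phi$, $f$ and $\sum_{i,j}\gamma_{ij}g_{ij}$, $\gamma\in\Sigma$, are convex in $(x,v)$. Then, for every $G$, the DPP holds and $V$ is a viscosity solution of (\ref{e-hjb}).
\end{corollary}

\begin{proof}
The state is an affine function of the control, so $J(r,y,\cdot)$ is a supremum of convex functions on $\mathcal{U}^r[r,T]$. With $\mathcal{K}=\mathcal{U}^r[r,T]$ and $\mathcal{R}=\R^n$, all the sets $\mathcal{K}(y,\varepsilon)$ are nonempty and convex. The problem is therefore $k$-regular for every $k$. Since $\dim G\leq d$, Theorems \ref{th-dpp} and \ref{th-hjb} apply.
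\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} A. Andreotti, T. Frankel, The Lefschetz theorem on hyperplane sections, Ann. of Math., 69 (1959), 713-717.

\bibitem{BCQ} R. Buckdahn, P. Cardaliaguet, M. Quincampoix, A representation formula for the mean curvature motion, SIAM J. Math. Anal., 33 (2001), 827-846.

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal., 34 (2011), 139-161.

\bibitem{DNS} Y. Dolinsky, M. Nutz, H. M. Soner, Weak approximation of $G$-expectations, Stochastic Process. Appl., 122 (2012), 664-675.

\bibitem{EJ} L. Epstein, S. Ji, Ambiguous volatility and asset pricing in continuous time, Rev. Financ. Stud., 26 (2013), 1740-1786.

\bibitem{FPW} J.-P. Fouque, C. S. Pun, H. Y. Wong, Portfolio optimization with ambiguous correlation and stochastic volatilities, SIAM J. Control Optim., 54 (2016), 2309-2338.

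\bibitem{HJ} M. Hu, S. Ji, Dynamic programming principle for stochastic recursive optimal control problem driven by a $G$-Brownian motion, Stochastic Process. Appl., 127 (2017), 107-134.

\bibitem{HWZ} M. Hu, F. Wang, G. Zheng, Quasi-continuous random variables and processes under the $G$-expectation framework, Stochastic Process. Appl., 126 (2016), 2367-2387.

\bibitem{KKM} B. Knaster, C. Kuratowski, S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, Fund. Math., 14 (1929), 132-137.

\bibitem{Kr} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, Probab. Theory Related Fields, 117 (2000), 1-16.

\bibitem{LR} M. Larsson, J. Ruf, Minimum curvature flow and martingale exit times, arXiv:2003.13611.

\bibitem{Li} X. Li, Dynamic programming principle for stochastic optimal control problem under degenerate $G$-expectation, arXiv:2210.09869.

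\bibitem{LL} X. Li, X. Li, $G$-capacity under degenerate case and its application, arXiv:2109.07860.

\bibitem{Mic} E. Michael, Continuous selections II, Ann. of Math., 64 (1956), 562-580.

\bibitem{Mi} J. Milnor, Morse Theory, Princeton University Press, 1963.

\bibitem{P08} S. Peng, Multi-dimensional $G$-Brownian motion and related stochastic calculus under $G$-expectation, Stochastic Process. Appl., 118 (2008), 2223-2253.

\bibitem{P2019} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{ST} H. M. Soner, N. Touzi, A stochastic representation for mean curvature type geometric flows, Ann. Probab., 31 (2003), 1145-1165.

\bibitem{Wh} B. White, The topology of hypersurfaces moving by mean curvature, Comm. Anal. Geom., 3 (1995), 317-333.

\end{thebibliography}

\end{document}
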